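# INTEGRAL DUAL SOLUTIONS AND EXTRA VARIABLES IN MATCHING SYSTEMS

Claude

*Autonomous unpublished manuscript*

The minimal defining system for the convex hull of the capacitated $b$-matchings of a graph need not have integral optimal dual solutions. We ask how many inequalities must be added to obtain them when extra variables and equations are free, the data are integral, and every vertex lifts to an integer point. For the complete graph on $n$ nodes, with a fixed degree bound $\beta$ and a fixed capacity $\kappa\le\beta$, the answer is at most one if $\kappa=1$, is $O(n^2)$ if $\beta$ is even and $\kappa$ is even or equal to $\beta-1$, and is $2^{\Theta(n)}$ in every other case. We also construct from matchings an integral polytope with only $O(n^2)$ facets, each of whose totally dual integral extensions with integer data has $2^{\Omega(n)}$ inequalities.

## 1. Introduction

A *$b$-matching* of a graph assigns nonnegative integers to the edges so that the sum at each node $v$ is at most $b_v$. It is a *$(b,c)$-matching* if, in addition, no edge $e$ receives more than $c_e$. Linear systems for the convex hulls of these objects go back to Edmonds [9] and Edmonds and Johnson [11]. Each such system yields a min-max relation by linear programming duality.

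One would like the minimum in such a relation to involve few variables and to be attained by integers. For a polytope of full dimension, the first aim leads to the *minimal system*, which has one inequality for each facet. The second leads to the *Schrijver system*, the unique minimal totally dual integral system with integer left hand sides (Schrijver [19]). For matchings the two coincide (Cunningham and Marsh [7]), but for $b$-matchings they do not (Cook [4], Pulleyblank [16]). Cook and Pulleyblank [5] determined both systems for $(b,c)$-matchings. When all capacities are one, their systems differ by at most one inequality per connected component. In general the difference can be exponential, as it is for the 2-matchings of a complete graph.

These systems cannot be shortened in the original variables. We study what can be gained from extra variables. The *excess* of a polytope is the least number of inequalities which, with any number of new variables and equations, must be added to its minimal system so that every integer objective in the original variables has an integral optimal dual solution. We require the data to be integral and every vertex to lift to an integer point.

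In §4 we show that the excess is linear in the size of the graph when $b$ and $c$ are even, and also for triangle-free 2-matchings. We then decide for which constant $b$ and $c$ the excess on complete graphs is polynomial, and show that it is $2^{\Theta(n)}$ for all the others. For example, with $b\equiv3$, raising the capacities from one to two raises the excess from at most one to $2^{\Theta(n)}$.

In §5 we show that the same obstruction occurs in polytopes with few facets. Allowing the degree of the nodes to vary, we construct an integral polytope with $O(n^2)$ facets for which every totally dual integral extension with integer data has $2^{\Omega(n)}$ inequalities. Neither the number of variables nor the size of the coefficients in the extension is restricted. This polytope is not itself a $(b,c)$-matching polytope.

The closest earlier result is the theorem of Rothvoss [18] that every extension of the matching polytope of $K_n$ has $2^{\Omega(n)}$ inequalities. It is a bound on nonnegative rank, following Yannakakis [21]. No such bound can give our results, because in §4 the facets are free of charge and in §5 there are few of them. We bound instead the nonnegative *integer* rank (see Gouveia and Wiebe [13]) of the matrix with entries $|\delta(S)\cap M|/2$, where $S$ is a node set of even size and $M$ is a perfect matching. This rank is $2^{\Omega(n)}$, although the nonnegative rank is at most $\binom n2$.

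Watson [20] obtained an exponential gap between these two ranks for partially specified 0-1 matrices, and noted that for fully specified 0-1 matrices the gap is at most quasipolynomial. Ikenmeyer and Pak [14] showed that, relative to an oracle, a count which is even by a parity argument cannot always be halved within #P. Our bound may be seen as a matrix counterpart of their result. Its proof adapts the random partition argument of Razborov [17] and Rothvoss [18].

We use the following notation. A graph $G=(V,E)$ has $n$ nodes and $m$ edges. For $S\subseteq V$, the edges with exactly one end in $S$ form $\delta(S)$, and those with both ends in $S$ form $\gamma(S)$. A subgraph $H$ has node set $VH$ and edge set $EH$, and $\delta_H(v)$ is the set of its edges at $v$. We write $x(A)$ for $\sum_{i\in A}x_i$ and $\chi^A$ for the incidence vector of $A$. A system is *totally dual integral* if its dual programme has an integral optimal solution for every integer objective with a finite maximum.

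## 2. Dual integral extensions

Let $P$ be a pointed rational polyhedron with integer vertices. An *extension* of $P$ is a finite system of linear inequalities and equations in variables $(x,y)$ whose solution set projects onto $P$. Its *size* is the number of its inequalities. We call an extension *dual integral* if its coefficients and right hand sides are integers and

(i) each vertex $x$ of $P$ is the projection of an integer solution $(x,y)$;

(ii) for each integer vector $w$ with $\max\{wx:x\in P\}$ finite, the problem of maximising $wx$ over the extension has an integral optimal dual solution.

Every totally dual integral extension with integer data is dual integral. Indeed, by the theorem of Edmonds and Giles [10], each nonempty face of its solution set contains an integer point, and the preimage of a vertex is such a face. Some condition like (i) is needed, since the system $x=2y$, $2y_0=1$, $Ay\le ay_0$ would otherwise disguise the half-integral dual solutions of $Ax\le a$ as integral ones.

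If $P$ is an integral polytope of full dimension, we scale its minimal system so that each left hand side consists of relatively prime integers. The *excess* $\eta(P)$ is the least $N$ such that some dual integral extension consists of the minimal system, $N$ further inequalities, and equations.

The next two lemmas are integer versions of the two directions of Yannakakis' factorisation theorem [21].

**LEMMA 2.1.** *Given a dual integral extension of $P$ of size $N$, there are nonnegative integer valued functions $f_1,\dots,f_N$ on the vertices of $P$ with the following property. For each integer $w$ with $\mu=\max\{wx:x\in P\}$ finite, there are nonnegative integers $u_1,\dots,u_N$ such that*

$$\mu-wx=\sum_{i=1}^N u_if_i(x)\qquad\text{for each vertex }x\text{ of }P.\tag{2.1}$$

*Moreover, $u_i=0$ whenever the $i$th inequality involves only $x$ and is strict at some point of $P$ which maximises $wx$.*

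PROOF. Fix an integer lift of each vertex $x$, and let $f_i(x)$ be its slack in the $i$th inequality. Let the $u_i$ be the multipliers of the inequalities in an integral optimal dual solution. Then (2.1) follows from duality, and the last assertion from complementary slackness. ∎

**LEMMA 2.2.** *Let $P$ be an integral polytope of full dimension whose Schrijver system consists of its minimal system and inequalities $w^jx\le\mu_j$. Suppose that $\mu_j-w^jx=\sum_{i=1}^Nu_{ji}f_i(x)$ for all $j$ and all vertices $x$, where all $u_{ji}$ and $f_i(x)$ are nonnegative integers. Then $\eta(P)\le N$.*

PROOF. Add to the minimal system the inequalities $y_1,\dots,y_N\ge0$ and the equations $w^jx+\sum_iu_{ji}y_i=\mu_j$. A vertex $x$ lifts by setting $y_i=f_i(x)$, so this is an extension satisfying (i). Take an integral optimal dual solution for the Schrijver system, with multiplier $\lambda_j$ on $w^jx\le\mu_j$. Move $\lambda_j$ to the $j$th equation, and give $y_i\ge0$ the multiplier $\sum_j\lambda_ju_{ji}$. This proves (ii). ∎

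## 3. Even cuts

If $S$ is a set of an even number of nodes of $K_n$ and $M$ is a perfect matching, then

$$h(S,M)=\tfrac12|\delta(S)\cap M|$$

is an integer. The function $2h$ is a sum of $\binom n2$ products $u(S)f(M)$ of 0-1 functions, one for each edge. For $h$ itself there is no short expression of this kind.

**THEOREM 3.1.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large even $n$. If*

$$h(S,M)=\sum_{i=1}^Nu_i(S)f_i(M)\tag{3.1}$$

*for all node sets $S$ of even size and all perfect matchings $M$ of $K_n$, where the $u_i$ and $f_i$ take nonnegative integer values, then $N\ge2^{\varepsilon n}$.*

Integrality is used only to pass from $h$ to $\binom h2$, a step familiar in counting complexity (see [14]). The frames and good triples below are modelled on the partitions and good pairs of Rothvoss [18], with four crossing edges where he has three.

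We begin with a standard entropy estimate. Let $Y$ be a nonempty subset of a product $\Omega_1\times\dots\times\Omega_\ell$ of finite sets. Call $j$ *skew* for $Y$ if some element of $\Omega_j$ is the $j$th coordinate of fewer than half as many members of $Y$ as some other element.

**LEMMA 3.2.** *If $|\Omega_j|\le L$ for all $j$, and $Y$ contains a fraction $p$ of the product, then at most $5L^2\ln(1/p)$ indices are skew for $Y$.*

PROOF. Let $\pi_j$ be the distribution of the $j$th coordinate of a uniform member of $Y$, and let $D_j$ be $\ln|\Omega_j|$ minus the entropy of $\pi_j$. Then $D_j\ge0$, and subadditivity of entropy gives $\sum_jD_j\le\ln(1/p)$. If $j$ is skew, some value of $\pi_j$ differs from $1/|\Omega_j|$ by more than $1/(3|\Omega_j|)\ge1/(3L)$. By Pinsker's inequality, $D_j\ge2/(9L^2)>1/(5L^2)$. ∎

PROOF OF THEOREM 3.1. Let $k=100$ and $q=k-4$, and let $L$ be the number of perfect matchings of $K_{2q}$. We may assume that $n=8+2q\ell$ for an integer $\ell$. Otherwise, fix a perfect matching on fewer than $2q$ surplus nodes and keep those nodes outside $S$.

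A *rectangle* is a set $\mathcal A\times\mathcal B$, where $\mathcal A$ is a family of node sets of even size and $\mathcal B$ is a family of perfect matchings. Each term of (3.1) is the sum of the indicator functions of the rectangles $\{u_i\ge a\}\times\{f_i\ge a'\}$, for integers $1\le a\le\max u_i$ and $1\le a'\le\max f_i$. Since $(\max u_i)(\max f_i)\le\max h\le n$, we obtain a list of at most $nN$ rectangles which covers each pair $(S,M)$ exactly $h(S,M)$ times. Intersect the members of this list two at a time. The resulting list $\mathcal R$ has at most $(nN)^2$ rectangles and covers each pair exactly $\binom{h(S,M)}2$ times.

A *block* is an ordered pair $(C_j,D_j)$ of disjoint sets of $q$ nodes. Given a *type* $\sigma_j\in\{0,1\}$, the block produces a random set $S_j$ and a random perfect matching $M_j$ of $C_j\cup D_j$.

- If $\sigma_j=0$, then $S_j=\emptyset$, and $M_j$ is uniform among all $L$ perfect matchings.
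- If $\sigma_j=1$, then $S_j$ is uniform in $\{\emptyset,C_j\}$, and $M_j$ is uniform among the perfect matchings having no edge between $C_j$ and $D_j$.

All these choices are independent. For either type, no edge of $M_j$ leaves $S_j$.

A *frame* $T$ consists of an index $i\in\{1,\dots,\ell\}$, a partition of the nodes into two $k$-sets $C,D$ and blocks $(C_j,D_j)$ for $j\ne i$, and a type for each of these blocks. Let $R=\mathcal A\times\mathcal B$ be in $\mathcal R$. For a set $X\subseteq C$ of even size and a perfect matching $F$ of $C\cup D$, put

$$\alpha_R(X)=\Pr\Big[X\cup\bigcup_{j\ne i}S_j\in\mathcal A\Big],\qquad \psi_R(F)=\Pr\Big[F\cup\bigcup_{j\ne i}M_j\in\mathcal B\Big].$$

These numbers depend on $T$. The covering property of $\mathcal R$ gives

$$\sum_{R\in\mathcal R}\alpha_R(X)\psi_R(F)=\binom{|\delta(X)\cap F|/2}{2}.\tag{3.2}$$

Let $H$ be a set of four disjoint edges between $C$ and $D$, and let $X_H$ be the set of their ends in $C$. Let $\bar\psi_R(H)$ be the mean of $\psi_R(F)$ over those $F$ whose edges between $C$ and $D$ are exactly the edges of $H$. The *weight* of the triple $(R,T,H)$ is

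$$\omega=\alpha_R(X_H)\,\bar\psi_R(H).$$

By (3.2), for fixed $T$ and $H$ the weights sum to one. A triple of positive weight is *good* if

$$\alpha_R(C)\ge\tfrac12\alpha_R(X_H)\tag{3.3}$$

and

$$\psi_R(F)\ge\tfrac12\bar\psi_R(H)\quad\text{for every perfect matching }F\supseteq H\text{ of }C\cup D.\tag{3.4}$$

The other triples of positive weight are *bad*. Choose $T$ uniformly, and then $H$ uniformly.

*Claim 1: The expected total weight of the good triples is less than $1/2$.*

Fix $T$. We may choose $H$ by taking a uniform matching $F$ of $C$ onto $D$, and then four of its edges uniformly. Fix $F$ and $R$, and suppose that $H,H'\subseteq F$ both give good triples.

We show that $|H\cap H'|\ge3$. If not, there are two nodes $u,v\in X_H\setminus X_{H'}$. Extend $H'\cup\{uv\}$ to a perfect matching $F'$ of $C\cup D$. We have $\alpha_R(X_H)>0$, and $\psi_R(F')>0$ by (3.4) for $H'$. But $|\delta(X_H)\cap F'|\le2$, which contradicts (3.2).

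It follows that at most $1+4(k-4)\le4(k-3)$ of the sets $H\subseteq F$ give good triples. By (3.3) and (3.4), each has weight at most $4\alpha_R(C)\psi_R(F)$. Summing over $R$ and using (3.2), we find that the expected good weight is at most

$$\frac{16(k-3)}{\binom k4}\binom{k/2}2=\frac{48}{k-1}<\frac12 .$$

*Claim 2: The expected total weight of the bad triples is at most $10L^3(\ln|\mathcal R|)/\ell$.*

Let $C_i$ and $D_i$ be obtained from $C$ and $D$ by removing the ends of $H$. Condition on $H$, on $X_H$, and on the full sequence of blocks $(C_1,D_1),\dots,(C_\ell,D_\ell)$. The index $i$ and the types $\sigma_j$, $j\ne i$, remain uniform and independent. Let $\sigma_i$ be a further independent fair bit, so that $\sigma\in\{0,1\}^\ell$ is uniform and independent of $i$.

Given $\sigma$, let all $\ell$ blocks produce their sets and matchings, and put

$$p_R=\Pr[X_H\cup S_1\cup\dots\cup S_\ell\in\mathcal A],\qquad p'_R=\Pr[H\cup M_1\cup\dots\cup M_\ell\in\mathcal B].$$

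These numbers do not depend on $i$. Exactly four edges of the random matching leave the random set, so

$$\sum_{R\in\mathcal R}p_Rp'_R=1.\tag{3.5}$$

Both $(S_1,\dots,S_\ell)$ and $(M_1,\dots,M_\ell)$ are uniform on products of sets of size at most $L$. When $p_Rp'_R>0$, call an index skew for $(R,\sigma)$ if it is skew for either of the two events above. By Lemma 3.2, at most $5L^2\ln(1/(p_Rp'_R))$ indices are skew.

Suppose that $(R,T,H)$ is bad. We show that, for at least one of the two values of $\sigma_i$,

$$0<\omega\le Lp_Rp'_R\quad\text{and}\quad i\text{ is skew for }(R,\sigma).\tag{3.6}$$

*Case 1: (3.3) fails.* Take $\sigma_i=1$. Since $C=X_H\cup C_i$, we have $p_R=(\alpha_R(X_H)+\alpha_R(C))/2$ and $p'_R=\bar\psi_R(H)$. Thus $\omega\le2p_Rp'_R$. The failure of (3.3) says that $i$ is skew.

*Case 2: (3.4) fails for some $F$.* Take $\sigma_i=0$. Then $p_R=\alpha_R(X_H)$, and $p'_R$ is the mean of $\psi_R$ over the $L$ perfect matchings of $C\cup D$ containing $H$. One of these, say $F'$, satisfies $\psi_R(F')\ge\bar\psi_R(H)>2\psi_R(F)$. Hence $p'_R\ge\bar\psi_R(H)/L$, and $i$ is skew.

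This proves (3.6). Averaging over $i$ and $\sigma$, we see that the conditional expectation of the bad weight due to $R$ is at most

$$2L\cdot\frac{5L^2}{\ell}\;\mathbb E_\sigma\Big[p_Rp'_R\ln\frac1{p_Rp'_R}\Big].$$

By (3.5), the sum over $R$ of the bracketed terms is the entropy of a distribution on $\mathcal R$. It is therefore at most $\ln|\mathcal R|$, and Claim 2 follows.

The total weight is one, so the two claims give $\ln|\mathcal R|\ge\ell/(20L^3)$. Hence $N\ge n^{-1}e^{\ell/(40L^3)}$. Since $L$ is a constant and $\ell$ grows linearly with $n$, the theorem follows. ∎

## 4. Capacitated $b$-matchings

Let $b$ and $c$ be positive integer vectors, and let $P(G,b,c)$ be the convex hull of the $(b,c)$-matchings of $G$. For $W\subseteq V$ and $J\subseteq\delta(W)$, put

$$\begin{aligned}s_{W,J}(x)&=b(W)+c(J)-2x(\gamma(W))-2x(J)\\&=\sum_{v\in W}\big(b_v-x(\delta(v))\big)+x(\delta(W)\setminus J)+\sum_{e\in J}(c_e-x_e).\end{aligned}\tag{4.1}$$

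Call the pair $(W,J)$ *odd* or *even* according to the parity of $b(W)+c(J)$. The following description is due to Edmonds and Johnson [11] (see [5, Theorem 4.1]).

**THEOREM 4.1.** *The polytope $P(G,b,c)$ is defined by the bounds $0\le x_e\le c_e$, the degree inequalities $x(\delta(v))\le b_v$, and the inequalities $s_{W,J}(x)\ge1$ for odd pairs $(W,J)$.*

For a subgraph $H$, let $b^H_v=\min\{b_v,c(\delta_H(v))\}$. A connected subgraph $H$ with at least three nodes is *bicritical* if, for each $u\in VH$, it has a $(b,c)$-matching of degree $b^H_u-2$ at $u$ and of degree $b^H_v$ at every other node $v$. We need the following part of the results of Cook and Pulleyblank [5, Theorems 3.12, 3.14, 4.4 and 4.9].

**THEOREM 4.2.** *The Schrijver system for $P(G,b,c)$ consists of the minimal system and the inequalities $x(EH)\le b^H(VH)/2$ for certain bicritical subgraphs $H$. If $c\equiv1$, at most one such inequality occurs for each connected component of $G$.*

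We first show how much can be saved with extra variables.

**THEOREM 4.3.** *Let $P=P(G,b,c)$.*

(i) *$\eta(P)\le2^n(4m+1)+2m$.*

(ii) *Suppose that every $b_v$ is even, and that $c_e$ is even whenever $e$ has an end $u$ with $c_e\le b_u-2$. Then $\eta(P)\le2n+6m$.*

PROOF. Let $H$ be bicritical, and put $W=\{v\in VH:b^H_v=b_v\}$ and $J=EH\cap\delta(W)$. Let $E_0$ be the set of edges of $H$ with no end in $W$. Summing $b^H_v-x(\delta_H(v))$ over $VH$ gives

$$\tfrac12b^H(VH)-x(EH)=\tfrac12s_{W,J}(x)+x(\gamma(W)\setminus EH)+\sum_{e\in E_0}(c_e-x_e).$$

Since $b^H(VH)$ is even, $(W,J)$ is an even pair. We apply Lemma 2.2, including the $2m$ functions $x_e$ and $c_e-x_e$ among the $f_i$. It remains to express $s_{W,J}(x)/2$ for integer $x\in P$.

(i) Fix $W$ and list $\delta(W)$ as $e_1,\dots,e_d$. Let $\tau_0=\sum_{v\in W}(b_v-x(\delta(v)))$. Obtain $\tau_j$ from $\tau_{j-1}$ by adding $c_{e_j}-x_{e_j}$ if $e_j\in J$, and $x_{e_j}$ otherwise. Then $\tau_d=s_{W,J}(x)$ is even, so

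$$\tfrac12s_{W,J}(x)=\lfloor\tau_0/2\rfloor+\sum_{j=1}^d\big(\lfloor\tau_j/2\rfloor-\lfloor\tau_{j-1}/2\rfloor\big).$$

The $j$th difference is a nonnegative integer determined by $\tau_j-\tau_{j-1}$ and the parity of $\tau_{j-1}$. It depends on $J$ only through whether $e_j\in J$ and through the parity of $c(J\cap\{e_1,\dots,e_{j-1}\})$. It is therefore one of four functions of $x$. So $4m+1$ functions suffice for each $W$.

(ii) Let $e=uv\in J$, with $u\in W$. In the $(b,c)$-matching of $H$ which is deficient at $u$, the node $v$ has degree $c(\delta_H(v))$, so $e$ is used to capacity. Thus $c_e\le b_u-2$, and $c_e$ is even.

Form a graph $G^*$ with edge multiplicities as follows. Join each node $v$ to a new node $\rho$, with multiplicity $b_v-x(\delta(v))$. Give each edge $e$ of odd capacity the multiplicity $x_e$. Subdivide each edge $e$ of even capacity, and give its two halves, in a fixed order, the multiplicities $x_e$ and $c_e-x_e$. All degrees of this multigraph are even, so it has an Eulerian orientation.

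For each of the at most $n+2m$ edges of $G^*$ and each of its two directions, take as a function of $x$ the number of copies oriented in that direction. By placing the subdividing nodes suitably, we can extend $W$ to a set $W^*$, independent of $x$, whose cut has total multiplicity $s_{W,J}(x)$. Exactly half of these copies leave $W^*$. So $s_{W,J}(x)/2$ is the sum of a fixed subfamily of our $2n+4m$ functions. ∎

REMARK 4.4. The triangle-free 2-matchings of Cornuéjols and Pulleyblank [6] can be treated in the same way. Their Schrijver system exceeds the minimal system only by inequalities $x(\gamma(S))\le|S|$ (see [5, Theorems 5.2 and 5.3]). The slack in such an inequality is $s_{S,\emptyset}(x)/2$ with $b\equiv2$. The orientation argument, with no subdivisions, shows that the excess is at most $2n+2m$.

We now come to the main result. Let $P_n(\beta,\kappa)$ denote $P(K_n,b,c)$ with $b\equiv\beta$ and $c\equiv\kappa$. Capacities above $\beta$ have no effect, and $\kappa=\beta$ gives the uncapacitated $b$-matchings.

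**THEOREM 4.5.** *Fix integers $1\le\kappa\le\beta$.*

(i) *If $\kappa=1$, then $\eta(P_n(\beta,\kappa))\le1$.*

(ii) *If $\beta$ is even, and $\kappa$ is even or $\kappa=\beta-1$, then $\eta(P_n(\beta,\kappa))=O(n^2)$.*

(iii) *In every other case, $\eta(P_n(\beta,\kappa))=2^{\Theta(n)}$.*

The proof uses the following consequence of two classical results.

**LEMMA 4.6.** *A sequence of $p\ge\beta^2+\beta$ integers between $1$ and $\beta$, with even sum, is the degree sequence of a simple graph. If all its terms are at least two, the graph can be chosen to be 2-edge-connected.*

PROOF. By the theorem of Erdős and Gallai [12], a nonincreasing sequence $d_1,\dots,d_p$ with even sum is graphic if $\sum_{i\le j}d_i\le j(j-1)+\sum_{i>j}\min\{d_i,j\}$ for all $j$. For $j\le\beta$ the left side is at most $\beta^2\le p-j$, and for $j>\beta$ it is at most $j(j-1)$. So the condition holds. Edmonds [8] proved that a graphic sequence whose terms are all at least $k\ge2$ has a $k$-edge-connected simple realisation. ∎

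PROOF OF THEOREM 4.5. Part (i) follows from Theorem 4.2. Part (ii) and the upper bound in (iii) follow from Theorem 4.3. For the lower bound, write $P=P_n(\beta,\kappa)$. In case (iii), either $\beta$ is odd and $2\le\kappa\le\beta$, or $\beta$ is even, $\kappa$ is odd and $3\le\kappa\le\beta-3$.

Let $r=\beta^2+\beta+1$, which is odd, and let $\nu$ be the largest even integer with $\nu(r+1)\le n$. Choose disjoint $r$-sets of nodes $Q_1,\dots,Q_\nu$, and distinct nodes $v'_1,\dots,v'_\nu$ outside them. In each $Q_i$ choose two distinct nodes $u_i$ and $v_i$. Let $J_i=\{v_iv'_i\}$ if $\beta$ is even, and $J_i=\emptyset$ if $\beta$ is odd. In both cases $(Q_i,J_i)$ is an odd pair.

For a perfect matching $M$ of the complete graph on $\{1,\dots,\nu\}$, consider the face of $P$ on which

$$x(\delta(v))=\beta\ \ (v\in Q_i),\qquad x_e=\kappa\ \ (e\in J_i),\qquad s_{Q_i,J_i}(x)=1$$

for all $i$, and on which $x$ vanishes outside the sets $\gamma(Q_i)\cup J_i$ and the edges $u_iu_j$ with $ij\in M$. By (4.1), every point of this face has $x_{u_iu_j}=1$ for $ij\in M$.

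The face is nonempty. Indeed, the degrees which remain to be supplied inside $Q_i$ lie between $1$ and $\beta$ and have the even sum $r\beta-1-\kappa|J_i|$, so Lemma 4.6 applies. Let $x^M$ be a vertex of the face, and hence of $P$.

For a nonempty set $S\subseteq\{1,\dots,\nu\}$ of even size, put $U=\bigcup_{i\in S}Q_i$ and $J=\bigcup_{i\in S}J_i$. Let $w^S=\chi^{\gamma(U)\cup J}$ and $\mu_S=(\beta|U|+\kappa|J|)/2$. By (4.1), the inequality $w^Sx\le\mu_S$ is valid for $P$, and

$$\mu_S-w^Sx^M=\tfrac12s_{U,J}(x^M)=h(S,M).\tag{4.2}$$

*Claim. There is a point $\hat x\in P$ with $w^S\hat x=\mu_S$ and with $s_{W,J'}(\hat x)>1$ for every odd pair $(W,J')$.*

Put $\hat x_e=\kappa$ for $e\in J$. The degree still available at each node of $U$ is at least three, and these degrees have even sum because $|S|$ is even. By Lemma 4.6, some 2-edge-connected simple graph on $U$ has exactly these degrees. Let $\hat x$ be one on its edges and zero on all remaining edges. Then $\hat x\in P$ and $s_{U,J}(\hat x)=0$.

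Let $(W,J')$ be an odd pair. It suffices to show that $s_{W,J'}(\hat x)\ne1$, and we use the second line of (4.1). If $W$ contains a node outside $U$, that node contributes at least three. If $W$ is a nonempty proper subset of $U$, then two edges of $\delta(W)$ have $\hat x_e=1$, and each contributes $1$ or $\kappa-1\ge1$. If $W=\emptyset$ or $W=U$, every term is a multiple of $\kappa\ge2$. This proves the claim.

Now take a dual integral extension made up of the minimal system, $\eta(P)$ further inequalities, and equations. By Theorem 4.1, all but at most $n+2m$ inequalities of the minimal system come from odd pairs. By the claim, these receive the multiplier zero in Lemma 2.1 for every objective $w^S$. Thus (2.1) and (4.2) express $h$, on $\nu$ nodes, in the form (3.1) with at most $\eta(P)+n+2m$ terms. (For $S=\emptyset$ take all multipliers to be zero.) By Theorem 3.1,

$$\eta(P)\ge2^{\varepsilon\nu}-n-2m$$

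for large $n$. Since $\nu$ grows linearly with $n$, the proof is complete. ∎

## 5. Polyhedra with few facets

Theorem 4.5 does not compare the excess with the number of facets. We now construct polyhedra for which the minimal description is short and every dual integral extension is long.

We let the common degree of the nodes be a variable $t$, and cut the resulting cone so that its fractional rays remain unbounded. That an unbounded polyhedron with few facets can have a complicated set of 0-1 vertices is known from the work of Khachiyan, Boros, Borys, Elbassioni and Gurvich [15] and of Boros, Elbassioni, Gurvich and Tiwary [3] on negative cycles. Their constructions suggested the one below.

Let $n\ge4$ be even and let $K_n=(V,E)$. Let $K$ be the pointed cone of all $(x,t,z)\in\mathbb R^E\times\mathbb R\times\mathbb R^E$ with

$$\begin{aligned}x(\delta(v))&=t&&\forall v\in V,\\ x_e\ge0,\qquad z_e+x_e\ge0,\qquad z_e+t-x_e&\ge0&&\forall e\in E.\end{aligned}\tag{5.1}$$

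Let $\Phi$ be the polytope $\{\xi\ge0:\xi(\delta(v))=1\ \forall v\in V\}$. For $\xi\in\Phi$, put

$$\zeta_e(\xi)=\min\{\xi_e,1-\xi_e\},\qquad\pi(\xi)=\sum_{e\in E}\zeta_e(\xi).$$

We use the fact that a polytope given by integer degree equations and integer bounds on the edges has half-integral vertices (compare Balinski [2]). This holds because it is the image, under averaging, of the corresponding polytope of the bipartite double cover, whose matrix is totally unimodular.

**LEMMA 5.1.** *Each extreme ray of $K$ is generated by a vector of one of the following kinds:*

(a) *$(0,0,\chi^{\{e\}})$, where $e\in E$;*

(b) *$(\chi^M,1,0)$, where $M$ is a perfect matching;*

(c) *$(\xi,1,-\zeta(\xi))$, where $\xi\in\Phi$, the vector $4\xi$ is integral, and $1\le\pi(\xi)\le n/2$.*

*Every vector of kind* (b) *generates an extreme ray.*

PROOF. We have $t\ge0$ on $K$. If $t=0$, then $x=0$ and $z\ge0$, which gives (a). Any other extreme ray has a generator $(\xi,1,z)$ with $\xi\in\Phi$. Here $z=-\zeta(\xi)$, since otherwise a positive multiple of a vector of kind (a) could be subtracted.

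Let $\Pi$ consist of those $\xi'\in\Phi$ with $\xi'_e\le1/2$ whenever $\xi_e\le1/2$, and $\xi'_e\ge1/2$ for all other $e$. The map $\zeta$ is affine on $\Pi$, so $\xi$ is a vertex of $\Pi$. The polytope $2\Pi$ has half-integral vertices, and hence $4\xi$ is integral.

If no coordinate of $\xi$ equals $1/2$, then $\xi$ is a vertex of $\Phi$. It is then half-integral, and therefore integral, which gives (b). Otherwise let $v$ be an end of an edge with $\xi_e=1/2$. All edges at $v$ have value at most $1/2$, so $\pi(\xi)\ge\xi(\delta(v))=1$. Also $\pi(\xi)\le\xi(E)=n/2$. This gives (c).

Finally, the constraints which are tight at $(\chi^M,1,0)$ force $x=t\chi^M$ and $z=0$. ∎

**THEOREM 5.2.** *Let $Q_n$ be the unbounded polyhedron defined by* (5.1) *and*

$$t+z(E)\le1.\tag{5.2}$$

*This system has $3m+1$ inequalities, and all its coefficients are $0$ or $\pm1$. The vertices of $Q_n$ are 0-1 vectors, and every integer objective with a finite maximum has an optimal dual solution in multiples of $1/4$. Every dual integral extension of $Q_n$ has size $2^{\Omega(n)}$.*

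PROOF. The vertices of $Q_n$ are the origin and the points of extreme rays of $K$ at which (5.2) is tight. On a vector of kind (c) we have $t+z(E)=1-\pi(\xi)\le0$. So every nonzero vertex is a vector of kind (a) or (b), and all vectors of kind (b) are vertices.

For $S\subseteq V$ of even size, the inequality

$$x(\gamma(S))-\tfrac12|S|\,t\le0\tag{5.3}$$

has integer coefficients. Its slack on $K$ is $x(\delta(S))/2$. It is therefore valid, it is tight at the origin, and its slack at $(\chi^M,1,0)$ is $h(S,M)$. The lower bound follows from Lemma 2.1 and Theorem 3.1.

It remains to find the dual solutions. Let $wx+w_0t+w'z$ be an integer objective with finite maximum $\lambda$. Then $\lambda$ is an integer, and it is the multiplier of (5.2) in every optimal dual solution. Put $a_e=\lambda-w'_e$. Let $y_v$ be the multiplier of the equation at $v$, and let $g_e/2$ be that of $z_e+t-x_e\ge0$. The multiplier of $z_e+x_e\ge0$ must be $a_e-g_e/2$, and the dual constraints become

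$$y_u+y_v+g_e\ge w_e+a_e,\qquad0\le g_e\le2a_e\qquad\forall e=uv\in E,\tag{5.4}$$

$$y(V)+\tfrac12g(E)=\lambda-w_0.\tag{5.5}$$

By duality these have a real solution. Minimise the left side of (5.5) subject to (5.4). The minimum is finite, as is seen by summing (5.4) over a perfect matching. It is attained at a half-integral point, obtained by averaging an integral optimum of the corresponding totally unimodular problem on the bipartite double cover. Raising one $y_v$ by a nonnegative multiple of $1/4$ now restores (5.5). ∎

At the cost of larger coefficients, the example can be made bounded.

**THEOREM 5.3.** *For each even $n\ge4$ there is an integral polytope in $\mathbb R^{2m+1}$, where $m=\binom n2$, which is defined by $n$ equations and $3m+2$ inequalities of polynomial encoding length, and all of whose dual integral extensions have size $2^{\Omega(n)}$. In particular, this bound holds for all its totally dual integral extensions with integer data.*

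PROOF. Let $\Lambda=(2n)!$, and let $Q'$ be the set of points of $K$ with

$$t+(2-1/\Lambda)\,z(E)\le1,\qquad t\le2\Lambda.\tag{5.6}$$

On $Q'$ the variables $t$ and $x$ are bounded, each $z_e$ is bounded below, and $z(E)$ is bounded above. So $Q'$ is a polytope. The left side of the first inequality of (5.6) is nonpositive on vectors of kind (c).

A vertex of $Q'$ lies in the relative interior of a face of $K$ whose dimension is at most the number of inequalities of (5.6) tight at that vertex. Apart from the origin, there are two possibilities.

*Case 1: The vertex lies on an extreme ray.* For a generator of kind (a), (b) or (c), the vertex is the generator multiplied by $\Lambda/(2\Lambda-1)$, by $1$, or by $2\Lambda$, respectively. The last two are integer vectors, and all vectors of kind (b) occur.

*Case 2: The vertex is a positive combination of two generators, and both inequalities are tight.* Then $t=2\Lambda$ and $z(E)=-\Lambda$. Since $z(E)<0$, one generator is of kind (c), say $(\xi,1,-\zeta(\xi))$. Since the first inequality is tight, the other is not of kind (c).

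If the other is of kind (a), the two coefficients are $2\Lambda$ and $2\Lambda\pi(\xi)-\Lambda$. If it is of kind (b), they are $\Lambda/\pi(\xi)$ and $2\Lambda-\Lambda/\pi(\xi)$. Now $4\pi(\xi)$ is a positive integer not exceeding $2n$, so it divides $\Lambda$. In both situations the first coefficient is a multiple of four and the second is an integer. Hence the vertex is integral.

Multiplying all the $z$-coordinates of $Q'$ by $2\Lambda-1$ therefore gives an integral polytope. The origin and the vectors $(\chi^M,1,0)$ are among its vertices, and the inequalities (5.3) remain valid. The bound follows as in Theorem 5.2. ∎

REMARK 5.4. If condition (i) of §2 is imposed on all integer points, and not only on the vertices, a simpler example is available. The system $x\ge0$, $x(\delta(v))\le t$ for $v\in V$, $t\le2$ defines a pyramid over the 2-matching polytope of $K_n$. It is integral and contains the points $(\chi^M,1)$. The proof of Lemma 2.1 applies to every point with an integer lift, so (5.3) again gives the bound $2^{\Omega(n)}$.

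REMARK 5.5. We have not determined whether the excess of a $(b,c)$-matching polytope can be superpolynomial in its number of facets.
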